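# Simplicial Covers of Size $n^{n/2+o(n)}$ Certify the Maximum of Every Quadratic Form over a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a quadratic form be maximized over the standard simplex with $n$ vertices. Bomze's escape procedure splits the simplex at a local solution. Repeating the split gives at most $n!$ subsimplices, on each of which the global bound can be read off from pairs of vertices. We ask how many such subsimplices are really needed. If they may overlap, the worst case is $n^{n/2+o(n)}$, roughly $\sqrt{n!}$, with no tolerance and no assumption on the form. If they must form a partition, the answer is the same for matrices with entries in $[0,1]$ and any tolerance between $\exp(-n^{o(1)})$ and $n^{-2}$. The case of exact partitions is left open. The lower bound is attained by maximum clique problems.

**Key words:** Copositivity, simplicial partition, optimality certificate, random triangulation, maximum clique.

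## 1. Introduction

This paper is about proofs of global optimality for the problem

$$x'Ax\to\max!\quad\text{subject to } x\in\Delta^n=\{x\in\mathbb R^n_+: e'x=1\}. \tag{1.1}$$

Here $A$ is symmetric of order $n\ge2$, a prime means transposition, and $e$ is the vector of ones. We write $|x|$ for the Euclidean norm, and $C$ for absolute constants which may change from line to line. After scaling $A$ and adding a multiple of $ee'$, its entries lie in $[0,1]$, which we assume throughout. If $\gamma$ is the optimal value of (1.1), then

$$M=\gamma ee'-A$$

is copositive and has entries in $[-1,1]$.

Call a simplex with affinely independent vertices $v_1,\dots,v_n\in\Delta^n$ *$\varepsilon$-fathomed* if

$$v_i'Av_j\le\gamma+\varepsilon,\quad\text{equivalently}\quad v_i'Mv_j\ge-\varepsilon,\qquad\text{for all } i,j.$$

The objective is at most $\gamma+\varepsilon$ on such a simplex. A family of them covering $\Delta^n$ therefore certifies the optimal value up to $\varepsilon$. The cover is a *partition* if its members have disjoint interiors. Let $\operatorname{cov}_\varepsilon(n)$ and $\operatorname{part}_\varepsilon(n)$ be the sizes of the smallest such cover and partition, for the worst $A$.

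The escape step of Bomze [3, Theorem 1] divides the feasible directions at a local solution into at most $n$ cones. Iterating it gives $\operatorname{part}_0(n)\le n!$, as we show in Section 2. Is $n!$ the true price of such a certificate? We prove

$$\operatorname{cov}_0(n)\le\sqrt{n!}\,(C\ln n)^{12n}, \tag{1.2}$$

$$\operatorname{part}_\varepsilon(n)\le\sqrt{n!}\,\bigl(C\ln(n/\varepsilon)\bigr)^{8n}\qquad(0<\varepsilon\le\tfrac12), \tag{1.3}$$

$$\operatorname{part}_\varepsilon(n)\ge\operatorname{cov}_\varepsilon(n)\ge\sqrt{n!}\,(C\ln n)^{-n}\qquad(0\le\varepsilon\le n^{-2}). \tag{1.4}$$

The main results are the upper bounds (1.2) and (1.3). They concern the existence of certificates, not the time needed to find them.

Fathomed simplices are the leaves of the branch-and-bound method of Bundfuss and Dür [4]; stronger tests on the pieces are used in [1], [17]. The termination argument of [4] needs a margin or tolerance $\varepsilon>0$ and makes all simplices small. This takes $\varepsilon^{-\Omega(n)}$ pieces, whereas in (1.3) the base depends only on $\ln(1/\varepsilon)$. The exact subdivision algorithm of Xu and Yao [18] has the bound $2^{(n-2)(n-3)/2+1}$ on the number of subproblems. For quartics, a finite exact certificate need not exist [16]. I know of no earlier general bound of the form $n^{(1-c)n}$ with $c>0$, even for the tolerance $n^{-2}$.

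Section 2 describes three ways to split at a local solution. Section 3 constructs economical triangulations and proves (1.3). Section 4 removes the tolerance, at the price of overlaps, and proves (1.2). Section 5 treats the maximum clique problem, which supplies (1.4).

## 2. Splitting at a Local Solution

We begin with the benchmark. It follows easily from the construction in [3], and is close to Dickinson's certificate with one vector per index set [8].

THEOREM 1. *For every $A$, there is a partition of $\Delta^n$ into at most $n!$ simplices which are $0$-fathomed.*

*Proof.* For every non-empty $U\subseteq\{1,\dots,n\}$, choose a local solution $x^U$ of (1.1) restricted to the face $\Delta_U$ with vertex set $U$. This face is partitioned into the pyramids with apex $x^U$ over the facets $\Delta_{U\setminus\{i\}}$ with $x^U_i>0$. (Their tangent cones at the apex are the cones $\Gamma_i$ of [3].) Recursion gives at most $n!$ simplices, with vertices $x^{U_1},\dots,x^{U_n}$ for chains $U_1\supset\dots\supset U_n$. The first-order condition says that $(x^U)'Ay\le(x^U)'Ax^U\le\gamma$ for all $y\in\Delta_U$, so these simplices are $0$-fathomed. □

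The factor $n!$ pays for the order in which co-ordinates are dropped. This order can be forgotten if the pieces need not be simplices. The next lemma uses the complementary cones of linear complementarity theory [6].

LEMMA 2. *For copositive $M$, the orthant $\mathbb R^n_+$ is the union of at most $3^n$ cones, each given by at most $3n$ linear inequalities, such that $u'Mv\ge0$ whenever $u$ and $v$ lie in the same cone.*

*Proof.* Let $S$ be an index set, possibly empty, for which $M_S$ is positive definite. Let $\Pi_Su$ arise from $u$ by subtracting $M_S^{-1}(Mu)_S$ from the co-ordinates in $S$. Then $(M\Pi_Su)_S=0$, and hence

$$u'Mv=(\Pi_Su)'M\Pi_Sv+(Mu)_S'M_S^{-1}(Mv)_S. \tag{2.1}$$

Consider the cone of all $u\ge0$ for which $\Pi_Su\ge0$, $M\Pi_Su\ge0$, and the entries of $M_S^{-1/2}(Mu)_S$ have prescribed weak signs. Both terms in (2.1) are non-negative for $u,v$ in this cone. It is given by $2n+\#S$ inequalities, and there are at most $\sum_S2^{\#S}\le3^n$ such cones.

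Given $u\ge0$, minimize $z'Mz$ subject to $z\ge u$. The minimum is attained by the Frank–Wolfe theorem, since a quadratic function which is bounded below on a polyhedron attains its infimum. Choose a minimizer for which $S=\{i:z_i>u_i\}$ is smallest. Then $Mz\ge0$, $(Mz)_S=0$, and $M_S$ is positive semidefinite. Moving along a non-zero kernel vector of $M_S$ would keep the value and shrink $S$, so $M_S$ is positive definite. Thus $z=\Pi_Su$, and $u$ lies in one of the cones. □

These cones may overlap. Inside a narrow box, however, $n$ hyperplanes through a minimizer do the same job. We need a theorem of Nemirovski, Roos and Terlaky [12], stated here in dual form:

*If $B$ is symmetric of order at most $n$ and $h'Bh\le b$ whenever $\|h\|_\infty\le1$, then there is a non-negative diagonal matrix $D$ with $D-B$ positive semidefinite and $\operatorname{tr}D\le2\ln(2n)\,b$.*

Put $\rho=(2\ln(2n))^{-1/2}$.

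LEMMA 3. *Let $M$ be copositive of order $q\le n$, and let $X=\prod_i[a_i,b_i]$ with $0<a_i\le b_i\le(1+\rho)a_i$. Then there are affine functions $\omega_1,\dots,\omega_q$ with*

$$x'My\ge\sum_i\omega_i(x)\omega_i(y)\quad\text{for all }x,y\in X.$$

*Proof.* Let $u$ minimize $x'Mx$ over $X$. If $-u\le h\le u$, adding the inequalities $(u\pm h)'M(u\pm h)\ge0$ gives $-h'Mh\le u'Mu$. After scaling the co-ordinates by $u$, the quoted theorem provides a non-negative diagonal $D$ such that $M+D$ is positive semidefinite and $\rho^2u'Du\le u'Mu$.

Let $x=u+g$ and $y=u+h$ lie in $X$. Then $u'Mg\ge0$ and $u'Mh\ge0$ by optimality of $u$. Also $|g_i|,|h_i|\le\rho u_i$, so that $g'Dh\le u'Mu$. Therefore

$$x'My\ge u'Mu+g'Mh\ge g'(M+D)h .$$

Take for $\omega_i(x)$ the entries of $(M+D)^{1/2}(x-u)$. □

## 3. Random Heights Yield Few Simplices

We must now triangulate a box while respecting given hyperplanes up to a small error. Even without hyperplanes, the triangulations of the $d$-cube in [10], [13] have $d^{d-o(d)}$ simplices, which is too many. We use a random construction instead.

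Lift the points of a finite set $\mathcal G\subset\mathbb R^d$ to generic heights. The lower facets of the resulting polytope project to a triangulation of $\operatorname{conv}\mathcal G$. The following count is a discrete relative of the mean value computations for Poisson–Delaunay tessellations; compare [9], where the intensity is also exponential in the height.

LEMMA 4. *Let $\mathcal G$ affinely span $\mathbb R^d$, and let $\varphi:\mathcal G\to\mathbb R$. Give $v\in\mathcal G$ the height $\varphi(v)+\ln E_v$, with independent standard exponential variables $E_v$. Let $\Sigma(\theta)$ be the covariance matrix of the distribution*

$$p_\theta(v)=\exp(\theta'v-\varphi(v))/Z(\theta),\qquad v\in\mathcal G,$$

*where $Z(\theta)$ is the normalizing sum. Then the expected number of $d$-simplices in the triangulation is at most*

$$\sqrt{d!}\int_{\mathbb R^d}\sqrt{\det\Sigma(\theta)}\,d\theta .$$

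*Proof.* The heights are almost surely generic. The height of $v$ exceeds $t$ with probability $\exp(-\exp(t-\varphi(v)))$.

For $v_0,\dots,v_d\in\mathcal G$, let $J(v_0,\dots,v_d)$ be the absolute determinant of the matrix with rows $(1,v_k')$. Affinely independent points span a simplex of the triangulation exactly when the affine function $c+\theta'x$ interpolating their heights stays below all other heights. Changing variables from their heights to $(c,\theta)$, the probability of this event is

$$J(v_0,\dots,v_d)\iint\zeta^{d+1}\exp(-\zeta)\prod_{k=0}^dp_\theta(v_k)\,dc\,d\theta,\qquad\zeta=Z(\theta)\exp c .$$

The integral over $c$ contributes $d!$. Summing over unordered tuples, the expected number of simplices is $\frac1{d+1}\int\mathbb E_\theta J\,d\theta$, where the $v_k$ are now independent with law $p_\theta$. The Cauchy–Binet formula gives $\mathbb E_\theta J^2=(d+1)!\det\Sigma(\theta)$, and $\mathbb E_\theta J\le(\mathbb E_\theta J^2)^{1/2}$. □

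To estimate the integral we use dyadic cells, as in [5], and pair each cell with a polar body, as in [2]. The Blaschke–Santaló inequality [15] says that among origin-symmetric convex bodies $B\subset\mathbb R^d$, the ball maximizes $\operatorname{vol}B\cdot\operatorname{vol}B^\circ$. In particular,

$$\operatorname{vol}B\cdot\operatorname{vol}B^\circ\le(18/d)^d. \tag{3.1}$$

THEOREM 5. *Let $w_1,\dots,w_q$ be affine functions with $|w_i|\le1$ on a box of dimension $d\ge1$. Put $s=d+q$, and let $0<\eta\le\frac12$. Then the box has a triangulation with at most*

$$\sqrt{d!}\,\bigl(C\ln(s/\eta)\bigr)^{3s}$$

*simplices such that, for each simplex and each $i$, either $w_i\ge-\eta$ throughout the simplex or $w_i\le\eta$ throughout it.*

*Proof.* We may take the box to be $[0,1]^d$. Put

$$L=\lceil(16s^2/\eta)^2\rceil,\qquad\Lambda=\frac L{2s},\qquad\varphi(x)=\Lambda\sum_i|w_i(x)|.$$

Apply Lemma 4 to $\mathcal G=\{0,\frac1L,\dots,1\}^d$, which has $N=(L+1)^d$ points. The gradient of each $w_i$ has $\ell_1$-norm at most $2$, so

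$$|\varphi(x)-\varphi(y)|\le L\|x-y\|_\infty\quad\text{on }\mathbb R^d. \tag{3.2}$$

In particular, each point $z$ of the cube is a convex combination of grid points $v$ with $\varphi(v)\le\varphi(z)+1$.

*Step 1: the signs.* With probability at least $\frac34$, we have $|\ln E_v|\le t:=\ln(8N)$ for all $v$. Suppose this holds. Let $v,\tilde v$ be vertices of one simplex, with midpoint $z$. The affine function defining that simplex lies on or below all lifted points. Evaluating it at $z$ gives

$$\tfrac12(\varphi(v)+\varphi(\tilde v))-t\le\varphi(z)+1+t.$$

If $w_i(v)>\eta$ and $w_i(\tilde v)<-\eta$, we would obtain the contradiction

$$\tfrac12(\varphi(v)+\varphi(\tilde v))-\varphi(z)>\Lambda\eta\ge8s\sqrt L\ge8s\ln(L+1)\ge2t+1 .$$

So the sign condition holds with probability at least $\frac34$. By Markov's inequality, it remains to bound the integral in Lemma 4.

*Step 2: large $\theta$.* Let $\theta_j\le0$. Compare each grid point having $v_j>0$ with its lower neighbour in direction $j$. By (3.2), the probability that $v_j>0$ is at most $\exp(1-|\theta_j|/L)$, and so is the variance of $v_j$. The case $\theta_j\ge0$ is symmetric. Hadamard's inequality yields

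$$\sqrt{\det\Sigma(\theta)}\le\prod_j\exp\Bigl(\frac12-\frac{|\theta_j|}{2L}\Bigr).$$

With $R=2Ld\ln(14L)$, the region $\|\theta\|_\infty>R$ thus contributes at most $d(7L)^d(14L)^{-d}\le1$ to the integral.

*Step 3: the remaining $\theta$.* Let $x=x(\theta)$ be the mean of $p_\theta$. As the gradient of the strictly convex function $\ln Z$, this map is injective, with Jacobian matrix $\Sigma(\theta)$. The entropy of $p_\theta$ is at most $\ln N$, and $\varphi$ is convex. Hence for all $v\in\mathcal G$,

$$\theta'v-\varphi(v)\le\ln Z(\theta)\le\theta'x-\varphi(x)+\ln N.$$

Consequently,

$$\theta'(z-x)\le\varphi(z)-\varphi(x)+\ln N+1\quad\text{for all }z\in[0,1]^d. \tag{3.3}$$

Consider the $2d+q$ affine functions $Rx_j$, $R(1-x_j)$ and $\Lambda w_i(x)$. On the cube their values lie in $[-R,R]$. Divide this range into the central interval $(-1,1)$, of *scale* $1$, and the intervals $\pm[2^k,2^{k+1})$ with $k\ge0$, of scale $2^k$. Prescribing an interval for each function divides the cube into at most $(2\log_2R+3)^{2s}$ cells.

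Fix a cell $X$. Let $B$ be the set of displacements $g$ which change each function by at most its scale. This is a symmetric convex body, and $X-X\subseteq2B$. Put

$$\Theta=\{\theta:\|\theta\|_\infty\le R,\ x(\theta)\in X\}.$$

Take $\theta\in\Theta$, $x=x(\theta)$ and $g\in B$. Between $x$ and $x+g$, a function with a non-central interval keeps its weak sign, and every other function changes by at most $1$. This has two consequences. First, there is a point $z$ of the cube with $\|x+g-z\|_\infty\le1/R$. Second,

$$\varphi(x+g)-\varphi(x)\le\theta_X'g+q,$$

where $\theta_X$ is the sum of the gradients on $X$ of the non-central terms $\Lambda|w_i|$. Now $\theta'g\le\theta'(z-x)+d$, and $\varphi(z)\le\varphi(x+g)+1$ by (3.2). Thus (3.3) gives

$$(\theta-\theta_X)'g\le H:=\ln N+s+2 .$$

This means that $\Theta\subseteq\theta_X+HB^\circ$. Since $\int_\Theta\det\Sigma\,d\theta\le\operatorname{vol}X$, the Cauchy–Schwarz inequality and (3.1) imply

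$$\int_\Theta\sqrt{\det\Sigma}\,d\theta\le(\operatorname{vol}\Theta\cdot\operatorname{vol}X)^{1/2}\le(36H/d)^{d/2}\le(C\ln L)^{s/2}.$$

The last step uses $H\le Cs\ln L$ and $(s/d)^d\le\exp s$. Finally, sum over the cells, and note that $\ln L$ and $\ln R$ are at most $C\ln(s/\eta)$. □

THEOREM 6. *Let $A$ have entries in $[0,1]$, and let $0<\varepsilon\le\frac12$. Then $\Delta^n$ has a partition into at most $\sqrt{n!}\,(C\ln(n/\varepsilon))^{8n}$ simplices which are $\varepsilon$-fathomed.*

*Proof.* The cones over the $n$ cubes $\{x:0\le x\le e,\ x_k=1\}$ partition $\mathbb R^n_+$. Cut $[0,1]$ at the points $(1+\rho)^{-l}$, $l=1,2,\dots$, stopping at the first such point $\delta\le\varepsilon/(2n^2)$. Doing this in every free co-ordinate divides the cubes into at most $(C\ln(n/\varepsilon))^{2n}$ boxes in total.

Fix a box. For $x$ in it, let $\hat x$ arise by setting to zero the co-ordinates whose interval is $[0,\delta]$. Then $|x'My-\hat x'M\hat y|\le n^2\delta\le\varepsilon/2$. Lemma 3, applied to the other co-ordinates, gives at most $n$ affine functions with

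$$\hat x'M\hat y\ge\sum_i\omega_i(x)\omega_i(y).$$

Taking $y=x$ shows that $|\omega_i|\le n$ on the box. Apply Theorem 5 with $w_i=\omega_i/n$ and $\eta=\varepsilon/(2n^3)$. Points $x,y$ of one simplex satisfy $w_i(x)w_i(y)\ge-\eta$ for all $i$, and hence

$$x'My\ge-\tfrac\varepsilon2-n^3\eta=-\varepsilon\ge-\varepsilon(e'x)(e'y).$$

Radial projection to $\Delta^n$ therefore gives an $\varepsilon$-fathomed partition. Each box contributes at most $\sqrt{n!}\,(C\ln(n/\varepsilon))^{6n}$ simplices. □

## 4. From Separated Scales to Exact Covers

As $\varepsilon\to0$, the number of boxes above grows without bound. To avoid this, we group the slack variables of a cone into clusters and record their sizes only within each cluster. A single simplicial cone then serves for all relative sizes of the clusters. Two ideas are borrowed: encoding a forest by data at its nodes, as in [14], and generating a set of ratio constraints by its minimal vectors, as in tropical convexity [7].

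LEMMA 7. *A pointed $n$-dimensional cone $K\subset\mathbb R^n$ given by $m\ge2$ linear inequalities is the union of at most $\sqrt{n!}\,(C\ln m)^{4m}$ simplicial cones of dimension $n$.*

*Proof.* Write $K=\{\xi:Y\xi\ge0\}$ with no zero rows in $Y$, and identify $\xi$ with its slack vector $x=Y\xi$. A finite union of closed cones is closed, so it suffices to cover the points $x>0$ by subcones of $K$.

*Step 1: few types.* Given $x>0$, choose a set $\mathcal J$ of $n$ rows which maximizes $|\det Y_{\mathcal J}|/\prod_{j\in\mathcal J}x_j$. The slacks in $\mathcal J$ serve as co-ordinates. The other slacks are $x_i=\sum_{j\in\mathcal J}\alpha_{ij}x_j$, with coefficients depending only on $\mathcal J$. By maximality and Cramer's rule,

$$|\alpha_{ij}|x_j\le x_i. \tag{4.1}$$

Regard the pairs $ij$ with $\alpha_{ij}\ne0$ as edges of a graph on $\{1,\dots,m\}$. Put

$$p_i=\lfloor\log_2x_i\rfloor,\qquad t_{ij}(p)=p_i-p_j-\lfloor\log_2|\alpha_{ij}|\rfloor .$$

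Then $2^{-t_{ij}-1}<|\alpha_{ij}|x_j/x_i<2^{2-t_{ij}}$, so (4.1) gives $t_{ij}\ge0$.

Let $T$ be the least integer with $\beta:=2^{2-T}\le1/(300m^3)$. Call an edge *strong* if $t_{ij}(p)<T$, and call the components of the graph of strong edges *clusters*. Then

$$|\alpha_{ij}|x_j\le\beta x_i\quad\text{if $i$ and $j$ lie in different clusters.} \tag{4.2}$$

Every $i\notin\mathcal J$ has a term $\alpha_{ij}x_j\ge x_i/m$, so every cluster meets $\mathcal J$.

For a forest $F$ of edges, define the convex function

$$\Phi_F(p)=\sum_{ij\in F}\max\{T-t_{ij}(p),0\}^2,$$

and put $\Phi=\max_F\Phi_F$. Choose a forest $F$ of strong edges which attains the maximum at $p$. It connects each cluster, since otherwise another strong edge could be added. The vector $g=\nabla\Phi_F(p)$ is integral with $\|g\|_1\le4Tm$, so it has at most $(CT)^m$ possible values.

The *type* of $x$ consists of $\mathcal J$, $g$, and the integers $\lfloor16x_i2^{-p_i}\rfloor$. There are at most $(C\ln m)^m$ types.

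Let $\tilde x$, with exponents $\tilde p$, have the same type as $x$. Then

$$\Phi(\tilde p)\ge\Phi_F(\tilde p)\ge\Phi(p)+g'(\tilde p-p),$$

and symmetrically $\Phi(p)\ge\Phi(\tilde p)+g'(p-\tilde p)$. So equality holds throughout. The tangent to $\max\{T-t,0\}^2$ at a point $t<T$ touches the graph nowhere else. Hence $t_{ij}(\tilde p)=t_{ij}(p)$ for all $ij\in F$. By symmetry, $x$ and $\tilde x$ have the same clusters, and $\tilde p-p$ is constant on each cluster.

*Step 2: normalization.* Fix a type and one point of it, and rescale the slacks so that this point becomes $e$. Now $|\alpha_{ij}|\le1$. By Step 1, every $x$ of the type has a scale $\lambda_a(x)>0$ for each cluster $a$, with $\lambda_a(e)=1$ and

$$\tfrac{15}{16}\lambda_a(x)\le x_i\le\tfrac{17}{16}\lambda_a(x)\quad\text{for }i\in a. \tag{4.3}$$

Let $\kappa_{ab}\in[0,1]$ be the infimum of $\lambda_a(x)/\lambda_b(x)$ over the type. From the definition, (4.2) and (4.3),

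$$\kappa_{aa}=1,\qquad\kappa_{ab}\kappa_{bc}\le\kappa_{ac},\qquad|\alpha_{ij}|\le2\beta\kappa_{ab}\quad(i\in a,\ j\in b\ne a). \tag{4.4}$$

For $i\in a\setminus\mathcal J$, let $f_i(y)=\sum_{j\in a\cap\mathcal J}\alpha_{ij}y_j$ be the part of slack $i$ which comes from its own cluster. Note that $f_i(e)\ge1-m\beta\ge\frac12$.

*Step 3: the subcones.* For each cluster $c$, choose $j(c)\in c\cap\mathcal J$. Let $Q_c$ be the box of all $y\in[0,2]^{\mathcal J}$ which vanish outside $c$ and have $y_{j(c)}=1$. Triangulate $Q_c$ by Theorem 5, using the functions $(f_i-\frac12)/(3m)$ for $i\in c\setminus\mathcal J$ and $\eta=1/(24m)$. If $Q_c$ is a point, it is its own triangulation. On each simplex, each of these $f_i$ is either at least $\frac38$ throughout or at most $\frac58$ throughout. *Retain* the simplices on which all of them are at least $\frac38$.

With $\tau=8m\beta$, define a linear map of $\mathbb R^{\mathcal J}$ by

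$$(\Psi y)_j=y_j+\tau\sum_{c\ne a}\kappa_{ac}\,y_{j(c)}\qquad(j\in a\cap\mathcal J).$$

Let $y$ lie in a retained simplex of $Q_c$. We claim that $z=\Psi y$ is the co-ordinate vector of a point of $K$.

For every cluster $b$ and every $j\in b\cap\mathcal J$, we have $0\le z_j\le2\kappa_{bc}$. Consider a slack $i\in a\setminus\mathcal J$. By (4.4), the clusters other than $a$ contribute at least $-4m\beta\kappa_{ac}$ to it. If $a=c$, its own cluster contributes at least $\frac38$. Otherwise its own cluster contributes $\tau\kappa_{ac}f_i(e)\ge4m\beta\kappa_{ac}$. In both cases the slack is non-negative, which proves the claim.

Choose one retained simplex for each cluster. Their vertices together form a basis of $\mathbb R^{\mathcal J}$, and the images of these vertices under $\Psi$ generate a subcone of $K$. The dimensions of the $Q_c$ sum to at most $n$, and the values of $s$ in Theorem 5 sum to at most $m$. Hence there are at most $\sqrt{n!}\,(C\ln m)^{3m}$ such subcones.

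*Step 4: they cover the type.* Fix $x$ of the type, write $\lambda_a=\lambda_a(x)$, and use the norm

$$\|y\|=\max_a\max_{j\in a\cap\mathcal J}|y_j|/\lambda_a .$$

Since $\kappa_{ac}\lambda_c\le\lambda_a$, we have $\|\Psi-I\|\le m\tau\le\frac14$. So $\Psi$ is invertible, and the subcones are simplicial. The vector $y=\Psi^{-1}x_{\mathcal J}$ satisfies $\|y\|\le2$ and $\|y-x_{\mathcal J}\|\le16m^2\beta$. By (4.2) and (4.3), for $j\in c\cap\mathcal J$ and $i\in c\setminus\mathcal J$,

$$\tfrac78\lambda_c\le y_j\le\tfrac98\lambda_c,\qquad f_i(y)\ge\bigl(\tfrac{15}{16}-2m\beta-16m^3\beta\bigr)\lambda_c\ge\tfrac78\lambda_c .$$

The part of $y$ in $c$, divided by $y_{j(c)}$, is therefore a point of $Q_c$ at which all these $f_i$ are at least $\frac79>\frac58$. It lies in a retained simplex. Summing over the clusters and applying $\Psi$ puts $x$ into one of the subcones. Multiplying by the number of types completes the proof. □

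THEOREM 8. *For every $A$, the simplex $\Delta^n$ is covered by at most $\sqrt{n!}\,(C\ln n)^{12n}$ simplices which are $0$-fathomed.*

*Proof.* The full-dimensional cones of Lemma 2 already cover $\mathbb R^n_+$, because their union is closed and dense in it. Apply Lemma 7 to each of them, with $m\le3n$, and intersect the resulting simplicial cones with $\Delta^n$. Any two vertices $u,v$ of such a simplex lie in one cone of Lemma 2, so $u'Mv\ge0$. □

## 5. Application: Certifying a Maximum Clique

Let $A$ be the adjacency matrix of a graph whose maximum cliques have $k$ nodes. By the theorem of Motzkin and Straus [11], $\gamma=1-1/k$. We use this original formulation, without the term $\frac12I$ added in [3]. An $\varepsilon$-fathomed cover excludes a larger clique as soon as $\varepsilon<1/(k(k+1))$.

The following bound adapts the classical use of Hadamard's inequality for triangulations of the cube; see [10], [13].

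THEOREM 9. *Let $A$ be the adjacency matrix of the complete $k$-partite graph with parts of size $r$, and put $n=kr$. If $0\le\varepsilon\le k^{-2}$, every cover of $\Delta^n$ by $\varepsilon$-fathomed simplices has at least*

$$k^{-k}\Bigl(\frac k{6r}\Bigr)^{n/2}$$

*members.*

*Proof.* Let $Px\in\mathbb R^k$ list the sums of $x$ over the parts, and put $\omega(x)=Px-e/k$. Then $x'My=\omega(x)'\omega(y)$ on $\Delta^n$. Let

$$\Omega=\{x\in\Delta^n:|\omega(x)|\le1/k\}.$$

If $x$ is uniform on $\Delta^n$, then $Px$ has a density on $\Delta^k$ proportional to $\prod_ly_l^{r-1}$. This density does not decrease along segments towards $e/k$. Shrinking $\Delta^k$ towards $e/k$ by the factor $1/k$ shows that $\Omega$ has probability at least $k^{-k}$. So the union of the segments $[0,x]$, $x\in\Omega$, has volume at least $k^{-k}/n!$.

Now let $x=\sum_i\lambda_iv_i\in\Omega$ lie in an $\varepsilon$-fathomed simplex with vertices $v_i$. Then

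$$\sum_i\lambda_i^2|\omega(v_i)|^2\le|\omega(x)|^2+\varepsilon\le2/k^2,$$

so that $\sum_i\lambda_i|\omega(v_i)|\le\sqrt{2r/k}$. Since $v_i\ge0$, we also have $|v_i|\le|Pv_i|\le k^{-1/2}+|\omega(v_i)|$. Hence

$$\sum_i\lambda_i|v_i|\le(1+\sqrt{2r})/\sqrt k\le\mu:=\sqrt{6r/k}.$$

Thus $[0,x]$ lies in the convex hull of the origin and the points $\mu v_i/|v_i|$. By Hadamard's inequality this hull has volume at most $\mu^n/n!$. Comparing volumes gives the assertion. □

To obtain (1.4) for arbitrary $n$, take $r=\lceil\ln n\rceil$ and $k=\lfloor n/r\rfloor$, and add $n-kr<r$ isolated nodes. This does not change $\gamma$. A cover of $\Delta^n$ induces a cover of the face $\Delta^{kr}$ by faces of its members, and those of lower dimension can be discarded. So Theorem 9 applies. We have $k^k\le\exp n$, $k^r\le C^n$ and $k\ge n/(2r)$. The cover therefore has at least $n^{n/2}(C\ln n)^{-n}$ members whenever $\varepsilon\le k^{-2}$, which implies (1.4).

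COROLLARY 10. *For a graph on $n$ nodes with adjacency matrix $A$ and clique number $k$, consider the simplicial partitions of $\Delta^n$ in which $u'Av<1-1/(k+1)$ for all vertices $u,v$ of a common simplex. The smallest size of such a partition is $n^{n/2+o(n)}$ for the worst graph. The same holds for covers.*

*Proof.* For the upper bound, use Theorem 6 with $\varepsilon=1/(2n^2)$. For the lower bound, every such cover is $k^{-2}$-fathomed, so the graphs just constructed apply. □

One case remains unsettled. For partitions with no tolerance at all, our results give only

$$n^{n/2-o(n)}\le\operatorname{part}_0(n)\le n!,$$

and there the iterated escape step is still the best upper bound that I know.

## References

1. Ahmadi, A.A., Dash, S., Hua, Y. and Stellato, B. (2026), Disjunctive sum of squares, arXiv:2605.28674.
2. Arya, S., da Fonseca, G.D. and Mount, D.M. (2012), Polytope approximation and the Mahler volume, *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 29–42.
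3. Bomze, I.M. (1997), Global escape strategies for maximizing quadratic forms over a simplex, *J. Global Optim.* **11**, 325–338.
4. Bundfuss, S. and Dür, M. (2008), Algorithmic copositivity detection by simplicial partition, *Linear Algebra Appl.* **428**, 1511–1523.
5. Cook, W., Hartmann, M., Kannan, R. and McDiarmid, C. (1992), On integer points in polyhedra, *Combinatorica* **12**, 27–37.
6. Cottle, R.W., Pang, J.-S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press, Boston.
7. Develin, M. and Sturmfels, B. (2004), Tropical convexity, *Doc. Math.* **9**, 1–27.
8. Dickinson, P.J.C. (2019), A new certificate for copositivity, *Linear Algebra Appl.* **569**, 15–37.
9. Gusakova, A., Kabluchko, Z. and Thäle, C. (2022), The β-Delaunay tessellation II: the Gaussian limit tessellation, *Electron. J. Probab.* **27**.
10. Haiman, M. (1991), A simple and relatively efficient triangulation of the $n$-cube, *Discrete Comput. Geom.* **6**, 287–289.
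11. Motzkin, T.S. and Straus, E.G. (1965), Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* **17**, 533–540.
12. Nemirovski, A., Roos, C. and Terlaky, T. (1999), On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Programming* **86**, 463–473.
13. Orden, D. and Santos, F. (2003), Asymptotically efficient triangulations of the $d$-cube, *Discrete Comput. Geom.* **30**, 509–528.
14. Postnikov, A. (2009), Permutohedra, associahedra, and beyond, *Int. Math. Res. Not.* **2009**, 1026–1106.
15. Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press.
16. Sloth, C. (2017), Nonnegative polynomial with no certificate of nonnegativity in the simplicial Bernstein basis, arXiv:1710.05735.
17. Sponsel, J., Bundfuss, S. and Dür, M. (2012), An improved algorithm to test copositivity, *J. Global Optim.* **52**, 537–551.
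18. Xu, J. and Yao, Y. (2011), An algorithm for determining copositive matrices, *Linear Algebra Appl.* **435**, 2784–2792.
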